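# Characterizing First-Order Improvements in Data-Driven Optimization: A Short Proof through One Risk Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam and Wang (2026) determine when perturbing an empirical optimization (EO) solution along an empirical moment lowers the leading term of its expected excess risk. We give a simpler, self-contained proof of their characterization. One weighted Sobolev estimate replaces the theorems on consistency, linearization and moment convergence that their argument imports. One risk formula then replaces their normal approximation and case analysis. The printed theorem omits integrability conditions, and some of its clauses fail under their strictest reading. We supply such conditions, justify each adjustment to the statement by a counterexample, and prove every clause to the $o(1/n)$ accuracy of the original argument.

## 1. Introduction

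Suppose that i.i.d. observations $\xi_1,\dots,\xi_n$ from an unknown distribution $\mathbb P$ are used to solve

$$\min_{\theta\in\Theta}\ \{Z(\theta):=\mathbb E[\ell(\theta;\xi)]\},\qquad \Theta\subseteq\mathbb R^d .$$

Let $\theta^*$ be the minimizer and $R(\theta):=Z(\theta)-Z(\theta^*)$ the excess risk. The EO solution $\hat\theta$ minimizes the sample average of $\ell$. Lam and Wang (2026) relate regularization, distributionally robust optimization and shrinkage to the perturbed solutions

$$\hat\theta_H:=\Pi_\Theta\Big(\hat\theta+\frac Hn\sum_{i=1}^nM(\hat\theta;\xi_i)\Big),\tag{1}$$

where $M(\theta;\xi)\in\mathbb R^k$ encodes side information and $H\in\mathbb R^{d\times k}$ is deterministic. Their Theorem 1 says when (1) reduces the coefficient of $1/n$ in the expected excess risk.

Their proof imports three results from M-estimation: Theorems 5.9 and 5.23 of van der Vaart (1998) and the moment theorem of Nishiyama (2010). It then derives a normal limit for $\hat\theta_H$, expands $Z$ around two different centers, and treats four cases, using a pseudoinverse in one and a constrained quadratic program in another. We know of no other proof. Since the conclusion involves only second moments, we ask: *Can it be reached by a direct mean-square computation?*

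**Our Contributions.** We show that it can.

*1. Direct Mean-Square Expansion of EO.* A single random variable with vanishing third moment controls the empirical remainder over the whole feasible set. Consistency, rate and uniform integrability then follow together from Young's inequality. The tools are Morrey's and Khintchine's inequalities. No covering numbers, chaining or peeling are needed.

*2. One Formula for All Cases.* We expand only at $\theta^*$ and use no central limit theorem. The positive part of the theorem follows from a small step in one explicit direction, and all negative parts follow from dropping two squares. Correct and incorrect side information are handled together.

*3. A Precise Statement.* Taken literally, the printed theorem is false. We add an integrability assumption and specify the meaning of its asymptotic clauses. Section 4.1 shows why these adjustments are needed. Its last clause, on adjustments of size $1/n$, holds in general only up to an $o(1/n)$ error in risk. Section 4.2 gives a sharp version for smooth costs.

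### 1.1. Other Related Literature

**Comparisons with EO.** The characterization, the function $\widetilde M$ below, the quadratic form of the leading risk and its control-variate interpretation are due to Lam and Wang. The underlying algebra is that of covariance adjustment (Rao 1967) and redundant moment conditions (Breusch et al. 1999). Lam (2021) rules out first-order gains from vanishing perturbations. Gotoh et al. (2021, Remark 4.3) identify the scale $1/n$ for robust and optimistic formulations.

**Asymptotics of M-Estimators.** Weighting the empirical remainder, and comparing a minimizer with its linear approximation, are ideas found in Pollard (1985). Sobolev inequalities are a standard way to bound random criterion functions (e.g., Yoshida 2011). Zinn (1977) treats Lipschitz processes through type 2 inequalities. Our Lemma 1 combines these ideas, with a weight matched to a third moment.

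Section 2 gives the setting, Section 3 derives the characterization from the risk formula, and Section 4 discusses its scope. Appendix EC.1 completes the proof. Section 4 and Appendix EC.2 are not needed for it.

**Notation.** We write $\mathbb P_nf=n^{-1}\sum_if(\xi_i)$, $\mathbb G_nf=\sqrt n(\mathbb P_nf-\mathbb Ef)$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$, and often suppress $\xi$. The map $\Pi_\Theta$ is a measurable nearest-point projection, and $\|\cdot\|$ is the Euclidean or operator norm. With $I_\ell=\nabla^2Z(\theta^*)$, we set $\langle A,B\rangle_\ell=\operatorname{Tr}(A^\top I_\ell B)$ and $\|A\|_\ell^2=\langle A,A\rangle_\ell$ for vectors and matrices. Constants $c,C>0$ do not depend on $n$ and may change between lines. "UI" means uniformly integrable after discarding finitely many terms. Functions are jointly measurable and probability spaces are complete.

## 2. Improvement Orders and Standing Assumptions

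The first two assumptions are those of Lam and Wang. We make explicit that $\Theta$ is closed and $\theta^*$ is interior, as their projection and their proof require.

**Assumption 1 (Optimality).** The set $\Theta$ is closed, the minimizer $\theta^*$ is unique and interior, $\nabla Z(\theta^*)=0$, and $I_\ell\succ0$.

**Assumption 2 (Cost Function and EO Solution).** Almost surely, $\ell(\cdot;\xi)$ is differentiable at $\theta^*$ and $L(\xi)$-Lipschitz on $\Theta$, where $\mathbb EL^3<\infty$. The optimization error $\varepsilon_n:=\mathbb P_n\ell(\hat\theta)-\inf_\Theta\mathbb P_n\ell$ is $o_p(1/n)$.

These assumptions do not control expected risks, so we add the following.

**Assumption 3 (Integrability).**

(i) $\mathbb E\varepsilon_n=o(1/n)$.

(ii) For some $r<\infty$, $\mathbb E[\|\hat\theta-\theta^*\|^2;\|\hat\theta-\theta^*\|>r]=o(1/n)$.

(iii) Almost surely, $M(\cdot;\xi)$ is differentiable at $\theta^*$ and $\|M(\theta;\xi)-M(\theta^*;\xi)\|\le L_M(\xi)\|\theta-\theta^*\|$ on $\Theta$. Both $L_M$ and $M(\theta^*;\cdot)$ are square integrable.

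Part (i) is automatic for exact minimizers, and part (ii) is automatic for bounded $\Theta$. Part (iii) requires less smoothness than the Lipschitz gradient used in Appendix EC.1.3 of Lam and Wang, but more integrability. The theorem fails if any of the three parts is deleted (Example 1).

**Proposition 1 (Mean-Square Expansion of EO).** *Under Assumptions 1, 2 and 3(i)–(ii), with $\mathrm{IF}(\xi):=-I_\ell^{-1}\nabla\ell(\theta^*;\xi)$,*

$$\mathbb E\big\|\sqrt n(\hat\theta-\theta^*)-\mathbb G_n\mathrm{IF}\big\|^2\to0 .$$

Put $C_{EO}:=\lim_n n\,\mathbb ER(\hat\theta)$. Under Assumptions 1–3, Proposition 2 below with $H=0$ shows that $C_{EO}=\frac12\mathbb E\|\mathrm{IF}\|_\ell^2$.

**Definition 1 (Improvement Orders).** The *gain* of $H$ is $D_n(H):=\mathbb ER(\hat\theta)-\mathbb ER(\hat\theta_H)$. A sequence $(H_n)$ gives

(a) a *first-order improvement* if $n\,\mathbb ER(\hat\theta_{H_n})$ has a limit in $(0,C_{EO})$;

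(b) *at most a second-order improvement* if $\limsup_n nD_n(H_n)\le0$.

Part (b) says that any gain is negligible relative to the EO risk. This is how Lam and Wang explain the conclusion in their introduction, and it is the accuracy of their expansions.

## 3. Perturbed EO Solutions: Improvement Characterization and Risk Formula

Let $\mu_M(\theta)=\mathbb EM(\theta;\xi)$, and define

$$\mu:=\mu_M(\theta^*),\qquad J:=\nabla\mu_M(\theta^*),\qquad \widetilde M:=M(\theta^*;\xi)-\mu+J\,\mathrm{IF}(\xi).$$

Both $\mathrm{IF}$ and $\widetilde M$ are centered. With $\Sigma_0=\mathbb E[\mathrm{IF}\,\mathrm{IF}^\top]$ and $\Gamma=\operatorname{Cov}(\mathrm{IF},M(\theta^*;\xi))$, their covariance is

$$K:=\mathbb E[\mathrm{IF}\,\widetilde M^\top]=\Sigma_0J^\top+\Gamma .$$

Lam and Wang's two conditions are *correctness*, $\mu=0$, and *non-orthogonality*, $K\ne0$. Let $P_\perp$ be the orthogonal projector onto $\mu^\perp$. Thus $P_\perp=I$ if $\mu=0$, and $P_\perp=I-\mu\mu^\top/\|\mu\|^2$ otherwise.

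Call the problem *nondegenerate* if $\mathbb E[\widetilde M\widetilde M^\top]+\mu\mu^\top\succ0$ and $R$ is bounded away from zero outside some ball. Call $(H_n)$ *admissible* if it is bounded or the problem is nondegenerate. Constant and vanishing adjustments are always admissible.

**Theorem 1 (Lam–Wang Characterization).** *Suppose Assumptions 1–3 hold and $(H_n)$ is admissible.*

*(a) If $KP_\perp\neq0$, then the constant matrix $H=-tKP_\perp$ gives a first-order improvement for all small $t>0$. In particular, this holds when $\mu=0$ and $K\ne0$.*

*(b) If $(H_n)$ gives a first-order improvement, then $KP_\perp\ne0$, $\|H_n\|=\Theta(1)$ and $H_n\mu=O(n^{-1/2})$. In particular, a constant matrix $H$ must satisfy $H\mu=0$.*

*(c) If $\|H_n\|=o(1)$, then $(H_n)$ gives at most a second-order improvement.*

*(d) If $KP_\perp=0$, and in particular if $K=0$, then $(H_n)$ gives at most a second-order improvement. Moreover, any $H_n'$ with $\|H_n'\|=\Theta(1/n)$ attains the maximal gain up to $o(1/n)$, that is, $D_n(H_n)\le D_n(H_n')+o(1/n)$.*

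Parts (a) and (c) correspond to the first paragraph of the original theorem, part (b) to its second, and part (d) to its third. All four follow from one formula.

**Proposition 2 (Risk Formula).** *Suppose Assumptions 1–3 hold and $(H_n)$ is admissible. Let*

$$Q_n:=\mathbb E\|\mathrm{IF}+H_n\widetilde M\|_\ell^2+n\|H_n\mu\|_\ell^2 .$$

*Along any subsequence on which $Q_n$ is bounded, $H_n$ is bounded and $2n\,\mathbb ER(\hat\theta_{H_n})=Q_n+o(1)$. Along any subsequence on which $Q_n\to\infty$, we have $n\,\mathbb ER(\hat\theta_{H_n})\to\infty$.*

*Proof of Theorem 1.* Expanding the square gives

$$Q_n-2C_{EO}=2\langle H_n,K\rangle_\ell+\mathbb E\|H_n\widetilde M\|_\ell^2+n\|H_n\mu\|_\ell^2 .\tag{2}$$

For $H_n=-tKP_\perp$ the last term vanishes. The right side is then independent of $n$ and equals $-2t\|KP_\perp\|_\ell^2+O(t^2)$. Since $K\ne0$ forces $C_{EO}>0$, we get $Q_n/2\in(0,C_{EO})$ for small $t>0$. This proves (a).

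Now suppose that $nD_n(H_n)\ge g>0$ along a subsequence. There $n\,\mathbb ER(\hat\theta_{H_n})$ is bounded. By Proposition 2, so are $Q_n$, $H_n$ and $\sqrt nH_n\mu$, and hence $H_n-H_nP_\perp\to0$. Dropping the two squares in (2) gives

$$g\le nD_n(H_n)\le-\langle H_n,K\rangle_\ell+o(1)=-\langle H_n,KP_\perp\rangle_\ell+o(1).$$

So $KP_\perp\ne0$, and $\|H_n\|$ stays away from zero along the subsequence. This proves (b), (c) and the first claim of (d).

Finally, for matrices of size $1/n$ the right side of (2) tends to zero. Thus $D_n(H'_n)=o(1/n)$, which completes (d). $\square$

## 4. Further Discussions

### 4.1. Necessity of the Adjustments

Unless stated otherwise, the examples use $\Theta=[-3,3]$, $\xi=(U,V)$ with independent uniform signs $U,V$, and $\ell=(\theta-U)^2/2$. Then $\theta^*=0$, $R(\theta)=\theta^2/2$, $\hat\theta=\bar U$ and $\mathrm{IF}=U$. Bars denote sample means. Assumptions 1 and 2 hold in every example.

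**Example 1 (Integrability).** We delete the three parts of Assumption 3 in turn.

(i) Reset $\hat\theta$ to $1$ on an event of probability $(1+o(1))/n$ determined by the $V_i$. Then $n\,\mathbb ER(\hat\theta)\to1$. For $M=\theta^2$ we have $K=0$, yet $H=-1$ gives $n\,\mathbb ER(\hat\theta_H)\to1/2$.

(ii) Take $\Theta=\mathbb R$, $\ell=|\theta-\xi|-|\xi|$ and $M=\operatorname{sign}\xi$. Let $\xi$ have a smooth, positive, symmetric density with $\mathbb P(\xi>t)\sim1/\log t$. Then $\mu=0$ and $K\neq0$. However, $R$ grows linearly and $\mathbb P(\hat\theta>t)\ge\mathbb P(\xi>t)^n$. Hence $\mathbb ER(\hat\theta_H)=\infty$ for all $n$ and $H$.

(iii) Let $V\ge0$ instead have mean one and $\mathbb P(V>t)\asymp t^{-5/4}$, and take $M=\theta V$. Then $\mu=0$ and $K=1$. If $|H|\ge h>0$, then $|\hat\theta_H|\ge1$ whenever $|\bar U|\ge n^{-1/2}$ and $\max_iV_i\ge2n^{3/2}/h$. This event has probability at least $cn^{-7/8}$, so no $H$ of constant order improves on EO.

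Beyond local regularity of $M$ and a finite variance for $M(\theta^*;\xi)$, we use Assumption 3 only to show that $n\|\hat\theta-\theta^*\|^2$ and, for bounded $Q_n$, $nR(\hat\theta_{H_n})$ are UI. The original argument needs these same properties to pass from limits in distribution to limits of expectations. Our proof applies equally if they are assumed directly.

**Example 2 (Stricter Readings).** Assumption 3 holds in each of the following.

(i) *"At most second-order" cannot mean a gain of $O(n^{-2})$.* For $M=U$ and $H_n=-n^{-1/2}$, the gain is $(1-(1+H_n)^2)/(2n)\sim n^{-3/2}$.

(ii) *Admissibility cannot be dropped.* For $M=\theta^3$ we have $K=0$. Yet with $H_n=-n/5$, the ratio of the two risks tends to $\mathbb E(N-N^3/5)^2=2/5$, where $N$ is standard normal.

(iii) *Sequences need not satisfy $H_n\mu=0$ exactly.* Adding any $o(n^{-1/2})$ matrix to the one in Theorem 1(a) leaves the limit of $Q_n$ unchanged.

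(iv) *When $K=0$, the exact maximizer need not have size $1/n$.* Take $M=V+\theta|\theta|$. For $|H|\le1$ the projection is inactive, and

$$2D_n(H)=-2H\,\mathbb E|\bar U|^3-H^2\big(n^{-1}+\mathbb E\bar U^4\big).$$

Since $\mathbb E|\bar U|^3\asymp n^{-3/2}$, the choice $H=-cn^{-1/2}$ with small $c$ gains $\Theta(n^{-2})$. Every $H=O(1/n)$ gains only $O(n^{-5/2})$.

### 4.2. Optimality of the Scale $1/n$

Lam and Wang motivate the scale $1/n$ by tuning a scalar multiple of a biased direction. In that setting the scale is sharp for smooth costs, whether or not $K=0$, provided one coefficient is nonzero.

**Proposition 3 (Second-Order Gain).** *Suppose Assumptions 1–3 hold and $\varepsilon_n=0$. Suppose also that, on a fixed neighborhood of $\theta^*$, $\ell(\cdot;\xi)$ is $C^2$ with $\|\nabla^2\ell\|\le L(\xi)$. Fix $H_0$ with $m:=H_0\mu\ne0$, and let*

$$\kappa:=\langle H_0,K\rangle_\ell-m^\top\mathbb E[\nabla^2\ell(\theta^*;\xi)\,\mathrm{IF}(\xi)].$$

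*Then, for every scalar sequence $\lambda_n\to0$,*

$$D_n(\lambda_nH_0)=-\frac{\kappa\lambda_n}{n}-\frac{\lambda_n^2}{2}\|m\|_\ell^2+o\Big(\lambda_n^2+\frac{|\lambda_n|}n\Big).\tag{3}$$

*If $\kappa\ne0$, the largest gain over bounded sequences $(\lambda_n)$ is $(1+o(1))\,\kappa^2/(2n^2\|m\|_\ell^2)$. It is attained exactly when $n\lambda_n\to-\kappa/\|m\|_\ell^2$.*

# Appendices

## EC.1. Proofs and Additional Details in Sections 2–3

Translate so that $\theta^*=0$, and put $X_n:=\sqrt n\,\hat\theta$ and $S_n:=\mathbb G_n\mathrm{IF}$. Dominated convergence gives $\mathbb E\nabla\ell(0)=0$ and $J=\mathbb E\nabla M(0)$.

The function $R$ is Lipschitz, positive away from $0$, and equal to $\frac12\|\theta\|_\ell^2+o(\|\theta\|^2)$ near $0$. Since $\Theta$ is closed, for each $r<\infty$ there is $c_r>0$ such that, on $\Theta$,

$$R(\theta)\le C\min\{\|\theta\|^2,\|\theta\|\},\qquad R(\theta)\ge c_r\|\theta\|^2\ \text{ if }\|\theta\|\le r.\tag{EC.1}$$

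We also use that $\|\mathbb G_nf\|^2$ is UI whenever $\mathbb E\|f\|^2<\infty$. To see this, split $f$ into a bounded part, for which $\mathbb G_n$ has bounded fourth moment, and a part that is small in $L^2$.

### EC.1.1. Helper Lemma

**Lemma 1 (Weighted Remainder Bound).** *Let $f(\cdot;\xi)$ be real-valued and $L(\xi)$-Lipschitz on a set $T\subseteq\mathbb R^d$ having $0$ in its interior. Suppose it is almost surely differentiable at $0$ and $\mathbb EL^3<\infty$. Then there are random variables $\eta_n\ge0$ with $\mathbb E\eta_n^3\to0$ such that, for all $u\in\sqrt n\,T$,*

$$\Big|\sqrt n\,\mathbb G_n\big[f(u/\sqrt n)-f(0)\big]-u^\top\mathbb G_n\nabla f(0)\Big|\le\eta_n(1+\|u\|)^{4/3}.$$

*Proof.* Let $p=4d$, and let $\|\cdot\|_p$ be the norm of $L^p(\mathbb R^d,du)$. We use two classical inequalities.

First, Morrey's inequality (Brezis 2011, Theorem 9.12) states that $\sup|h|\le C(\|h\|_p+\|\nabla h\|_p)$ for continuous $h\in W^{1,p}(\mathbb R^d)$, since $p>d$. Applied to $h(t\,\cdot)$ with $t=\|h\|_p/\|\nabla h\|_p$, it gives

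$$\sup|h|\le C\|h\|_p^{3/4}\|\nabla h\|_p^{1/4}.\tag{EC.2}$$

Second, $L^p$ has type 2 (Ledoux and Talagrand 1991, Section 9.2). Explicitly, for independent uniform signs $\sigma_i$ and fixed $h_i\in L^p$, Khintchine's inequality at each $u$ and the triangle inequality in $L^{p/2}$ give

$$\Big(\mathbb E\Big\|\sum_i\sigma_ih_i\Big\|_p^p\Big)^{2/p}\le C\Big\|\sum_ih_i^2\Big\|_{p/2}\le C\sum_i\|h_i\|_p^2 .$$

As $p\ge3$, symmetrization and Jensen's inequality yield, for any $g(u;\xi)$,

$$\mathbb E\|\mathbb G_ng\|_p^3\le C\,\mathbb E\big(\mathbb P_n\|g\|_p^2\big)^{3/2}\le C\,\mathbb E\|g\|_p^3.\tag{EC.3}$$

This extends to vector-valued $g$ coordinatewise.

Now extend $f$ to $\mathbb R^d$ by McShane's formula $\inf_{t\in T}\{f(t)+L\|\theta-t\|\}$, which preserves the Lipschitz constant. Put

$$g_n(u;\xi):=\frac{\sqrt n\,[f(u/\sqrt n;\xi)-f(0;\xi)]-u^\top\nabla f(0;\xi)}{(1+\|u\|)^{4/3}},\qquad\eta_n:=\sup_u|\mathbb G_ng_n(u)| .$$

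The numerator is $2L$-Lipschitz in $u$, vanishes at $0$, and tends to zero for each $u$. Hence $g_n$ and its weak gradient are both bounded by $5L(\xi)(1+\|u\|)^{-1/3}$, which belongs to $L^p(du)$. It follows that $\mathbb E\|\nabla g_n\|_p^3\le C$ and, by dominated convergence, $\mathbb E\|g_n\|_p^3\to0$.

Weak differentiation commutes with $\mathbb G_n$ by Fubini's theorem. So (EC.2), Hölder's inequality and (EC.3) give

$$\mathbb E\eta_n^3\le C\big(\mathbb E\|g_n\|_p^3\big)^{3/4}\big(\mathbb E\|\nabla g_n\|_p^3\big)^{1/4}\to0.\qquad\square$$

### EC.1.2. Proof of Proposition 1

Let $F_n(u):=n\,\mathbb P_n[\ell(u/\sqrt n)-\ell(0)]$. The point $X_n$ minimizes $F_n$ over $\sqrt n\,\Theta$ up to $n\varepsilon_n$. By Lemma 1,

$$\big|F_n(u)-nR(u/\sqrt n)+\langle u,S_n\rangle_\ell\big|\le\eta_n(1+\|u\|)^{4/3}.\tag{EC.4}$$

First compare $X_n$ with $0$. On $\{\|\hat\theta\|\le r\}$, (EC.1) and (EC.4) give

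$$c_r\|X_n\|^2\le n\varepsilon_n+C\|S_n\|\|X_n\|+\eta_n(1+\|X_n\|)^{4/3}.$$

Apply Young's inequality to the last two terms, with exponents $(2,2)$ and $(3,3/2)$, and absorb the multiples of $\|X_n\|^2$ on the left. On the whole sample space we obtain

$$\|X_n\|^2\le C(1+\|S_n\|^2)+C(n\varepsilon_n+\eta_n^3)+\|X_n\|^2\mathbf 1_{\{\|\hat\theta\|>r\}}.$$

The first term is UI and the other two tend to zero in mean. So $\|X_n\|^2$ is UI, and in particular $X_n=O_p(1)$.

Next compare $X_n$ with $S_n$, which is feasible with probability tending to one. At either of these $O_p(1)$ points, (EC.4) reads

$$F_n(u)=\tfrac12\|u-S_n\|_\ell^2-\tfrac12\|S_n\|_\ell^2+o_p(1).$$

Thus $F_n(X_n)\le F_n(S_n)+n\varepsilon_n$ implies $\|X_n-S_n\|^2=o_p(1)$. This sequence is UI, so it tends to zero in mean. $\square$

### EC.1.3. Proof of Proposition 2

Define

$$W_n:=\sqrt n\big(\mathbb P_nM(\hat\theta)-\mu\big),$$

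$$Y_n:=X_n+H_nW_n+\sqrt nH_n\mu,\qquad T_n:=S_n+H_n\mathbb G_n\widetilde M+\sqrt nH_n\mu .$$

Then $\hat\theta_{H_n}=\Pi_\Theta(Y_n/\sqrt n)$ and $\mathbb E\|T_n\|_\ell^2=Q_n$. Admissibility gives

$$\|H_n\|^2\le C(1+Q_n).\tag{EC.5}$$

This is trivial for bounded $H_n$. In the nondegenerate case,

$$c\|H_n\|^2\le\mathbb E\|H_n\widetilde M\|_\ell^2+\|H_n\mu\|_\ell^2\le2Q_n+2\mathbb E\|\mathrm{IF}\|_\ell^2 .$$

**Linearization.** Let

$$w_n(\xi):=\sup\Big\{\frac{\|M(\theta;\xi)-M(0;\xi)-\nabla M(0;\xi)\theta\|}{\|\theta\|}:\ \theta\in\Theta,\ 0<\|\theta\|\le n^{-1/4}\Big\}.$$

We have $w_n\le2L_M$ and $w_n\to0$ almost surely, so $\mathbb P_nw_n\to0$ in mean. With probability tending to one, $\|\hat\theta\|\le n^{-1/4}$, and then

$$\|W_n-\mathbb G_nM(0)-(\mathbb P_n\nabla M(0))X_n\|\le(\mathbb P_nw_n)\|X_n\| .$$

The law of large numbers and Proposition 1 now give

$$W_n=\mathbb G_n\widetilde M+o_p(1),\qquad Y_n=T_n+(1+\|H_n\|)\,o_p(1).\tag{EC.6}$$

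Since $\mathbb P_nL_M=\mathbb EL_M+\mathbb G_nL_M/\sqrt n$, Assumption 3(iii) also gives

$$\|W_n\|\le\|\mathbb G_nM(0)\|+C\|X_n\|+|\mathbb G_nL_M|\,\|X_n\|/\sqrt n .\tag{EC.7}$$

**Bounded $Q_n$.** Here $H_n$ and $\sqrt nH_n\mu$ are bounded, so $\|T_n\|^2$ is UI. By (EC.6), the projection is inactive with probability tending to one, and

$$2nR(\hat\theta_{H_n})=\|T_n\|_\ell^2+o_p(1).$$

To take expectations, it remains to show that the left side is UI. By (EC.7), $\|Y_n\|\le a_n+b_n/\sqrt n$, where

$$a_n=C(1+\|X_n\|+\|\mathbb G_nM(0)\|),\qquad b_n=C|\mathbb G_nL_M|\,\|X_n\| .$$

Both $a_n^2$ and $b_n$ are UI, the latter because $2xy\le x^2+y^2$. Using $\|\Pi_\Theta y\|\le2\|y\|$ and (EC.1),

$$nR(\hat\theta_{H_n})\le C\min\{\|Y_n\|^2,\sqrt n\|Y_n\|\}\le C(4a_n^2+2b_n).$$

The last step uses the first entry of the minimum when $a_n\ge b_n/\sqrt n$, and the second entry otherwise. This proves the first assertion.

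**Divergent $Q_n$.** Suppose $Q_n\to\infty$ while $n\,\mathbb ER(\hat\theta_{H_n})$ stays bounded along a further subsequence.

The point $\Pi_\Theta y$ is either $y$ or a boundary point of $\Theta$, so $\|\Pi_\Theta y\|\ge\min\{\|y\|,c\}$. By (EC.1), a bound $R(\Pi_\Theta y)\ge c\min\{\|y\|^2,1\}$ therefore holds on every bounded set. It holds on all of $\mathbb R^d$ in the nondegenerate case. For bounded $H_n$, the point $Y_n/\sqrt n$ lies in a fixed bounded set with probability tending to one. In both cases, with probability tending to one,

$$nR(\hat\theta_{H_n})\ge c\min\{\|Y_n\|^2,n\}.$$

Hence $Y_n=O_p(1)$, and (EC.5)–(EC.6) give $\|T_n\|_\ell^2/Q_n=o_p(1)$. But this ratio has mean one, and by (EC.5) it is dominated by the UI sequence $C(1+\|S_n\|^2+\|\mathbb G_n\widetilde M\|^2)$. This is a contradiction. $\square$

## EC.2. Proofs and Additional Details in Section 4

### EC.2.1. Proof of Proposition 3

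Choose $\delta>0$ so that the closed ball of radius $2\delta$ lies in the interior of both $\Theta$ and the given neighborhood. By dominated convergence, $Z$ is $C^2$ on that ball. Put

$$A_n:=\{\|\hat\theta\|\le\delta\},\qquad v_n:=H_0\mathbb P_nM(\hat\theta)=m+H_0W_n/\sqrt n .$$

**Outside $A_n$.** Since $\|X_n\|^2$ is UI, $\mathbb E[1+\|\hat\theta\|^2;A_n^c]=o(1/n)$. With (EC.7) and the Cauchy–Schwarz inequality, this gives $\mathbb E[\|v_n\|;A_n^c]=o(1/n)$. Because $R$ is Lipschitz and $\|\Pi_\Theta(\theta+h)-\theta\|\le2\|h\|$ for $\theta\in\Theta$, the event $A_n^c$ contributes $o(|\lambda_n|/n)$ to the gain.

**On $A_n$.** For $\|\theta\|\le\delta$ and any $h$, write

$$R(\Pi_\Theta(\theta+h))-R(\theta)=\nabla Z(\theta)^\top h+\tfrac12\|h\|_\ell^2+e(\theta,h)\|h\|^2 .$$

The function $e$ is bounded, by Taylor's theorem for $\|h\|\le\delta$ and by the Lipschitz bound otherwise. It tends to zero as $(\theta,h)\to0$. By (EC.7), $\|W_n\|^2\mathbf 1_{A_n}$ is UI. Therefore

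$$-D_n(\lambda_nH_0)=\lambda_n\mathbb E[\nabla Z(\hat\theta)^\top v_n;A_n]+\tfrac12\lambda_n^2\|m\|_\ell^2+o(\lambda_n^2+|\lambda_n|/n).$$

To obtain (3), we show that $n\,\mathbb E[\nabla Z(\hat\theta)^\top v_n;A_n]\to\kappa$, treating the two terms of $v_n$ separately.

On $A_n$, the vector $\sqrt n\nabla Z(\hat\theta)$ equals $I_\ell S_n+o_p(1)$ and has norm at most $C\|X_n\|$. By (EC.6) and uniform integrability,

$$\mathbb E[\sqrt n\nabla Z(\hat\theta)^\top H_0W_n;A_n]\to\langle H_0,K\rangle_\ell .$$

Also, $\mathbb P_n\nabla\ell(\hat\theta)=0$ on $A_n$. Applying Lemma 1 to each coordinate of $\nabla\ell$ gives, on $A_n$,

$$n\nabla Z(\hat\theta)=-\sqrt n\,\mathbb G_n\nabla\ell(0)-\big(\mathbb G_n\nabla^2\ell(0)\big)X_n+O\big(\eta_n'(1+\|X_n\|)^{4/3}\big),$$

where $\mathbb E(\eta_n')^3\to0$. Take expectations over $A_n$ term by term:

- The first term is centered, so it contributes $O\big(\sqrt{n\,\mathbb P(A_n^c)}\big)=o(1)$.
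- The second contributes $-\mathbb E[\nabla^2\ell(0)\,\mathrm{IF}]+o(1)$, by Proposition 1.
- The third contributes $o(1)$, by Hölder's inequality with exponents $(3,3/2)$.

This proves (3).

Finally, let $(\lambda_n)$ be bounded. Along any subsequence with nonnegative gain, Proposition 2 and $m\ne0$ force $\lambda_n\to0$. With $s_n=n\lambda_n$, (3) becomes

$$n^2D_n(\lambda_nH_0)=-\kappa s_n-\tfrac12\|m\|_\ell^2s_n^2+o(s_n^2+|s_n|).$$

So $s_n$ is bounded along that subsequence, and completing the square gives the last assertion. $\square$
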